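\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\cov}{\mathrm{cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{A short proof of the limit theorems for tail empirical processes under long memory stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kulik and Soulier showed that the tail empirical process of a long memory stochastic volatility sequence has either a Brownian or a degenerate Hermite limit, and that the second regime disappears when the levels are order statistics. We deduce both theorems from one expansion: after finitely many Hermite terms are removed, the process converges to Brownian motion, whatever the memory and the level. The proof needs a single tightness argument, based on an elementary fourth moment inequality. It also halves the order of the moments required of the volatility.
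\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of Kulik and Soulier \cite[Theorem~2.2]{KS}, and of its companion for random levels \cite[Theorem~2.6]{KS}.

The model is the following. Let $\{X_j\}$ be a centred stationary Gaussian sequence with unit variance and covariances $\rho_j=\cov(X_0,X_j)$. It is either \emph{weakly dependent}, meaning that $\sum_j|\rho_j|<\infty$, or \emph{long range dependent} (LRD), meaning that
\[
 \rho_j=j^{2H-2}\ell_0(j),\qquad j\ge1,
\]
with $H\in(1/2,1)$ and $\ell_0$ slowly varying. Let $\{Z_j\}$ be i.i.d.\ and independent of $\{X_j\}$, let $\sigma\ge0$ be measurable, and put
\[
 Y_j=\sigma(X_j)Z_j .
\]
We write $(X,Y,Z)$ for $(X_1,Y_1,Z_1)$, and $F$, $F_Z$ for the distribution functions of $Y$, $Z$. Throughout, we assume that for some $\alpha,\epsilon>0$ and some slowly varying $\ell$,
\begin{equation}\label{eq:standing}
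 \bar F_Z(z)=\pr(Z>z)=z^{-\alpha}\ell(z),\qquad
 0<\E[\sigma^{\alpha+\epsilon}(X)]<\infty .
\end{equation}
Given levels $u_n\to\infty$, set $p=\bar F(u_n)$ and $k=np$, and assume that $k\to\infty$. For $s\ge-1/2$ let
\[
 \tilde T_n(s)=\frac1k\sum_{j=1}^n1_{\{Y_j>u_n(1+s)\}},\qquad
 T_n(s)=\E[\tilde T_n(s)],\qquad T(s)=(1+s)^{-\alpha}.
\]
The tail empirical process is $e_n(s)=\tilde T_n(s)-T_n(s)$, $s\ge0$.

In \cite{KS}, $e_n$ is split into a conditionally independent part and a subordinated Gaussian part. Each has its own normalization and its own tightness argument. Random levels call for a third tightness argument, which rests on second order estimates for the increments of $F_Z$. The later papers \cite{BIK,BGK} allow leverage, which we do not consider, and use a martingale version of the same splitting. In \cite{BGK}, tightness is obtained by chaining under a second order condition.

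We subtract instead from each indicator its projection on the polynomials in $X_j$ of degree less than $Q$, where $\sum_j|\rho_j|^Q<\infty$. The subtracted part is a finite sum of deterministic functions with random coefficients, so it needs no tightness argument. The remainder always has the i.i.d.\ normalization and the i.i.d.\ limit, and Kolmogorov's criterion applies to it (Proposition~\ref{prop:expansion}). The two theorems, stated in Section~\ref{sec:results}, are then read off in Sections~\ref{sec:proof-general} and~\ref{sec:proof-random}.

Several ingredients have a history. Hermite expansions of empirical processes go back to Dehling and Taqqu \cite{DT}, and higher order expansions for linear processes are found in \cite{HH,Wu}. For partial sums of a fixed function, Ben Hariz \cite{BH} truncates the Hermite series at the same order and obtains a Brownian remainder. Tightness through decimation and fourth moments is the method of Cs\"org\H{o} and Mielniczuk \cite{CM}. The estimate \eqref{eq:offdiag} below is a case of \cite[Lemma~4.5]{Taqqu77} and \cite[Lemma~1]{BS}, which rely on the diagram formula; we prove it directly from Mehler's formula. Decimation and Mehler's formula are also combined, in a different way, in \cite{MPZ}. From \cite{KS} we keep the conditional central limit argument, the use of Potter's bounds, and the observation that multiples of $T$ cancel at random levels.

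No result of these papers is used. Apart from textbook facts, we quote only the limit theorem \eqref{eq:Lq} for a single Hermite polynomial, which defines the limit in the statement.

\section{Results}\label{sec:results}

\subsection{Tail empirical process}

Let $H_m$ be the monic Hermite polynomials, and define
\[
 J(m)=\E[H_m(X)\sigma^\alpha(X)],\qquad
 c_{n,m}(s)=\frac1p\,\E\big[H_m(X)1_{\{Y>u_n(1+s)\}}\big].
\]
In particular $J(0)=\E[\sigma^\alpha(X)]$ and $c_{n,0}=T_n$. The following form of Breiman's lemma \cite{Breiman} is proved in Section~\ref{sec:rv}.

\begin{lem}\label{lem:breiman}
For every polynomial $f$, as $y\to\infty$,
\[
 \frac{\E[f(X)1_{\{Y>y\}}]}{\bar F_Z(y)}\to\E[f(X)\sigma^\alpha(X)],
 \qquad \frac{\E[\pr(Y>y\mid X)^2]}{\bar F_Z(y)}\to0 .
\]
Moreover, $c_{n,m}\to J(m)T/J(0)$ uniformly on $[-1/2,\infty)$ for each $m\ge0$.
\end{lem}

Let $q=\min\{m\ge1:J(m)\ne0\}$ be the Hermite rank of $\sigma^\alpha$. In our notation, the rank condition of \cite{KS} reads as follows.

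\paragraph{Assumption (H)} For all large $n$, $c_{n,m}(s)=0$ whenever $1\le m<q$ and $s\ge0$.

\medskip
Write $\Rightarrow$ for weak convergence, and set
\[
 \bar H_{n,m}=\frac1{n\,m!}\sum_{j=1}^nH_m(X_j).
\]
If $\{X_j\}$ is LRD and $q(1-H)<1/2$, then by \cite{DM,Taqqu79}
\begin{equation}\label{eq:Lq}
 \rho_n^{-q/2}\bar H_{n,q}\Rightarrow L_q ,
\end{equation}
where $L_q$ is a constant multiple of the Hermite process of order $q$ at time~$1$. This is the variable $L_q$ of \cite[Section~4.1]{KS}. Let $W$ denote standard Brownian motion.

\begin{thm}\label{thm:general}
Assume \eqref{eq:standing}, $u_n\to\infty$ and $k=n\bar F(u_n)\to\infty$. In the LRD case, assume also {\rm(H)} and $q(1-H)\ne1/2$.
\begin{enumerate}[(i)]
\item If $\{X_j\}$ is weakly dependent, or is LRD with $k\rho_n^q\to0$, then
\[
 \sqrt k\,e_n\Rightarrow W\circ T\quad\text{in }D([0,\infty)).
\]
\item If $\{X_j\}$ is LRD with $k\rho_n^q\to\infty$, then
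\[
 \rho_n^{-q/2}e_n\Rightarrow\frac{J(q)}{\E[\sigma^\alpha(X)]}\,T\,L_q
 \quad\text{in }D([0,\infty)).
\]
\end{enumerate}
\end{thm}

\subsubsection*{Remarks}
\begin{enumerate}[-]
\item This is \cite[Theorem~2.2]{KS}, with the moment of order $2\alpha+\epsilon$ assumed there replaced by the moment of order $\alpha+\epsilon$ in \eqref{eq:standing}. Neither $\sigma$ nor $F_Z$ has to be continuous.
\item The space $D([0,\infty))$ carries the $J_1$ topology. All error terms below are in fact uniform on the whole half-line.
\item Under (H), formulas \eqref{eq:varH} and \eqref{eq:en} give the conclusion of (i) whenever $p\sum_{|j|<n}|\rho_j|^q\to0$. This criterion also applies when $q(1-H)=1/2$.
\end{enumerate}

\subsection{Random levels}

Now let $k$ be a sequence of integers with $k\to\infty$ and $k/n\to0$, and let $u_n=F^\leftarrow(1-k/n)$, where $F^\leftarrow$ is the left-continuous inverse of $F$. With $Y_{1:n}\le\dots\le Y_{n:n}$ the order statistics, define
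\[
 \hat e_n^*(s)=\frac1k\sum_{j=1}^n1_{\{Y_j>Y_{n-k:n}(1+s)\}}-T(s),\qquad s\ge0 .
\]
We use the same second order condition as \cite{KS}.

\paragraph{Assumption (SO)} For some $c,C>0$ and a measurable function $\eta$,
\[
 \bar F_Z(z)=cz^{-\alpha}\exp\int_1^z\frac{\eta(w)}w\,\dd w\quad(z>0),
 \qquad|\eta|\le C\eta^* .
\]
Here $\eta^*$ is bounded and non-increasing, tends to $0$, and is regularly varying with index $-\alpha\beta$, $\beta\ge0$.

\medskip
Under (SO), $F$ is continuous on $(0,\infty)$. Hence $k=n\bar F(u_n)$ for large $n$, in agreement with our earlier notation.

\begin{thm}\label{thm:random}
Let $\{X_j\}$ be weakly dependent or LRD. Assume {\rm(SO)} and, for some $\epsilon>0$,
\begin{equation}\label{eq:moment-so}
 0<\E[\sigma^{\alpha(1+\beta)+\epsilon}(X)]<\infty .
\end{equation}
If $\sqrt k\,\eta^*(u_n)\to0$, then $\sqrt k\,\hat e_n^*\Rightarrow B\circ T$ in $D([0,\infty))$, where $B$ is a Brownian bridge.
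\end{thm}

\noindent\emph{Remark.} In \cite[Theorem~2.6]{KS}, this conclusion is obtained under (H) and a moment of order $2\alpha(1+\beta)+\epsilon$.

\subsection{Second order conditions}

The only second order estimate that we need is the following. It too is proved in Section~\ref{sec:rv}.

\begin{lem}\label{lem:so}
Under {\rm(SO)} and \eqref{eq:moment-so}, for each $m\ge0$ and uniformly in $s\ge-1/2$,
\[
 c_{n,m}(s)=\frac{\bar F_Z(u_n)}{p}\,J(m)T(s)+O(\eta^*(u_n)).
\]
\end{lem}

\section{Proofs}

The letter $C$ denotes constants which do not depend on $n$, $s$ or $t$.

\subsection{Gaussian sequences}

Write $\|g\|^2=\E[g^2(X)]$. The $H_m$ form an orthogonal basis for this norm, and for $0\le\lambda\le1$,
\begin{equation}\label{eq:mehler}
\begin{gathered}
 \E[H_l(X_i)H_m(X_j)]=1_{\{l=m\}}\,m!\,\rho_{i-j}^m,\\
 \E\big[H_m(\lambda x+\sqrt{1-\lambda^2}\,X)\big]=\lambda^mH_m(x).
\end{gathered}
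\end{equation}
The second identity is Mehler's formula. We have $\bar H_{n,0}=1$ and, since $\rho_j\to0$,
\begin{equation}\label{eq:varH}
 \E[\bar H_{n,m}^2]\le\frac1n\sum_{|j|<n}|\rho_j|^m\to0,\qquad m\ge1 .
\end{equation}

From now on, $Q\ge1$ is any integer such that $\sum_j|\rho_j|^Q<\infty$. Summands orthogonal to the polynomials of degree less than $Q$ obey the same moment bounds as independent centred ones.

\begin{lem}\label{lem:moments}
Let $\{\omega_j\}$ be i.i.d.\ and independent of $\{X_j\}$. Let $\zeta_j=f(X_j,\omega_j)$ have a finite fourth moment, and suppose that $\E[\zeta_1H_m(X_1)]=0$ for $0\le m<Q$. Then
\[
 \E\Big[\Big(\sum_{j=1}^n\zeta_j\Big)^2\Big]\le Cn\,\E[\zeta_1^2],\qquad
 \E\Big[\Big(\sum_{j=1}^n\zeta_j\Big)^4\Big]\le
 C\,\E\Big[\Big(\sum_{j=1}^n\zeta_j^2\Big)^2\Big],
\]
where $C$ depends only on $Q$ and $\{\rho_j\}$.
\end{lem}

\begin{proof}
Let $g(x)=\E[f(x,\omega_1)]$. Then $\|g\|^2\le\E[\zeta_1^2]$, and the Hermite expansion of $g$ has no term of degree less than $Q$. In the expectation of a product over distinct indices, each $\zeta_j$ may be replaced by $g(X_j)$. Thus $|\E[\zeta_i\zeta_j]|\le|\rho_{i-j}|^Q\|g\|^2$ for $i\ne j$, which gives the first bound.

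For the second, choose $d$ such that $|\rho_j|\le1/6$ for $|j|\ge d$. By Minkowski's inequality it suffices to treat each residue class modulo $d$. We may therefore assume that $|\rho_j|\le1/6$ for all $j\ne0$.

Let $M_r=\sum_j\zeta_j^r$, and let $D=\sum\zeta_{j_1}\zeta_{j_2}\zeta_{j_3}\zeta_{j_4}$, summed over ordered quadruples of distinct indices. Since $|M_3|\le M_2^{3/2}$ and $M_4\le M_2^2$, Newton's identity gives
\begin{align*}
 D&=M_1^4-6M_1^2M_2+3M_2^2+8M_1M_3-6M_4\\
  &\ge M_1^4-10M_1^2M_2-7M_2^2\ \ge\ \tfrac12M_1^4-57M_2^2 .
\end{align*}
As $n^2\|g\|^4\le(\E[M_2])^2\le\E[M_2^2]$, it remains to show that
\begin{equation}\label{eq:offdiag}
 \E[D]\le Cn^2\|g\|^4 .
\end{equation}

Fix distinct $j_1,\dots,j_4$, and put $r_a=\max_{b\ne a}|\rho_{j_a-j_b}|$ and $\lambda_a=\sqrt{6r_a}\le1$. Let $\Gamma$ be the $4\times4$ matrix with zero diagonal and other entries $\rho_{j_a-j_b}/(\lambda_a\lambda_b)$, where $0/0=0$. These entries are at most $1/6$ in modulus, so the eigenvalues of $\Gamma$ lie in $[-1/2,1/2]$. Take independent vectors $N\sim\mathcal N(0,\mathrm{Id}+\Gamma)$ and $N'\sim\mathcal N(0,\mathrm{Id})$. Comparing covariances, we see that $(X_{j_a})_{a\le4}$ has the law of $(\lambda_aN_a+\sqrt{1-\lambda_a^2}\,N'_a)_{a\le4}$. Integrating out $N'$ yields
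\[
 \E\Big[\prod_a\zeta_{j_a}\Big]=\E\Big[\prod_ag_a(N_a)\Big],\qquad
 g_a(x)=\E\big[g(\lambda_ax+\sqrt{1-\lambda_a^2}\,X)\big],
\]
and $\|g_a\|\le\lambda_a^Q\|g\|$ by \eqref{eq:mehler}. Diagonalizing $\Gamma$ shows that the density of $N$ with respect to the law of $N'$ has $L^2$ norm $\det(\mathrm{Id}-\Gamma^2)^{-1/4}\le4/3$. By the Cauchy--Schwarz inequality,
\[
 \Big|\E\Big[\prod_a\zeta_{j_a}\Big]\Big|\le\frac43\prod_a\|g_a\|
 \le C\|g\|^4(r_1r_2r_3r_4)^{Q/2}.
\]
Relabel the indices so that $|\rho_{j_1-j_2}|$ is the largest of the six correlations in modulus and $r_3\ge r_4$. Then $r_1=r_2=|\rho_{j_1-j_2}|$, so that
\[
 (r_1r_2r_3r_4)^{Q/2}\le|\rho_{j_1-j_2}|^Q\sum_{b\ne3}|\rho_{j_3-j_b}|^Q .
\]
Summing the right side over $j_3$, then $j_1$, then $j_2$ and $j_4$ gives at most $3n^2(\sum_j|\rho_j|^Q)^2$. There are $24$ labellings, and \eqref{eq:offdiag} follows.
\end{proof}

\subsection{Expansion of the tail empirical process}

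Put $K=3^\alpha$. The next statement needs neither (H) nor any relation between $k$ and $\rho_n$.

\begin{prop}\label{prop:expansion}
There are continuous processes $W_n$ such that $W_n\Rightarrow W$ in $C([0,K])$ and, uniformly in $s\ge-1/2$,
\begin{equation}\label{eq:expansion}
 \tilde T_n(s)=\sum_{m=0}^{Q-1}c_{n,m}(s)\bar H_{n,m}
 +\frac{W_n(T(s))+o_P(1)}{\sqrt k}.
\end{equation}
\end{prop}

The proof occupies the rest of this subsection. By Lemma~\ref{lem:breiman}, $\bar F\sim J(0)\bar F_Z$, so we may take $n$ large enough that $T_n(-1/2)\le K\le\bar F(u_n/4)/p$.

We first pass to the uniform scale. Let $\theta_j$ be i.i.d.\ uniform on $(0,1)$ and independent of everything else, and set
\[
 U_j=\bar F(Y_j)+\theta_j\{F(Y_j)-F(Y_j-)\}.
\]
This is the usual randomized probability transform: $U_j$ is uniform and $Y_j=F^\leftarrow(1-U_j)$ almost surely, so that $Y_j>y$ if and only if $U_j<\bar F(y)$. We shall apply Lemma~\ref{lem:moments} with $\omega_j=(Z_j,\theta_j)$. For $t\in[0,K]$, omitting $n$ from the notation, put
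\[
 I_j(t)=1_{\{U_j<pt\}},\qquad a_m(t)=\frac1p\,\E[H_m(X)I_1(t)],\qquad
 P_t=p\sum_{m<Q}\frac{a_m(t)}{m!}H_m .
\]
Thus $P_t(X_j)$ is the orthogonal projection of $I_j(t)$ on the polynomials in $X_j$ of degree less than $Q$. We have $a_0(t)=t$, $a_m(0)=0$ and $I_j(t)\le1_{\{Y_j>u_n/4\}}$. By H\"older's inequality and Lemma~\ref{lem:breiman},
\begin{equation}\label{eq:holder}
 |a_m(t)-a_m(t')|\le\frac{(p|t-t'|)^{3/4}}{p}\,
 \E\big[H_m^4(X)1_{\{Y>u_n/4\}}\big]^{1/4}\le C|t-t'|^{3/4}.
\end{equation}
Define
\[
 \Lambda_n(t)=\sum_{m<Q}a_m(t)\bar H_{n,m},\qquad
 V_n(t)=\frac1{\sqrt k}\sum_{j=1}^n\{I_j(t)-P_t(X_j)\},
\]
so that
\begin{equation}\label{eq:identity}
 \frac1k\sum_{j=1}^nI_j(t)=\Lambda_n(t)+\frac{V_n(t)}{\sqrt k}.
\end{equation}
Divide $[0,K]$ into $\lceil k\rceil$ equal cells $[t_i,t_{i+1}]$, and let $W_n$ be the linear interpolation of $V_n$ at the points $t_i$.

\subsubsection{Finite dimensional limits}

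Let $\pi_t(X_j)=\E[I_j(t)\mid X_j]$. By Lemma~\ref{lem:breiman}, $\|\pi_t\|^2\le\|\pi_K\|^2=o(p)$. Write $V_n=V_n'+V_n''$, where
\[
 V_n'(t)=\frac1{\sqrt k}\sum_{j=1}^n\{I_j(t)-\pi_t(X_j)\},\qquad
 V_n''(t)=\frac1{\sqrt k}\sum_{j=1}^n(\pi_t-P_t)(X_j).
\]
Since $P_t$ is also the projection of $\pi_t$, Lemma~\ref{lem:moments} gives $\E[V_n''(t)^2]\le C\|\pi_t\|^2/p\to0$.

Given the $\sigma$-field $\mathcal X$ generated by $\{X_j\}$, the summands of $V_n'$ are independent, centred and bounded by $k^{-1/2}$. For $t\le t'$,
\[
 \cov(V_n'(t),V_n'(t')\mid\mathcal X)
 =\Lambda_n(t)+\frac{V_n''(t)}{\sqrt k}-\frac1k\sum_{j=1}^n\pi_t(X_j)\pi_{t'}(X_j).
\]
This tends to $t$ in probability. Indeed, $\Lambda_n(t)\to t$ by \eqref{eq:varH} and \eqref{eq:holder}, and the last term has $L^1$ norm at most $\|\pi_K\|^2/p$. Apply Lindeberg's theorem conditionally, along subsequences on which the covariances converge almost surely, and take expectations of the conditional characteristic functions. It follows that the finite dimensional distributions of $V_n'$, and hence of $V_n$, converge to those of $W$.

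\subsubsection{Tightness}

Let $t'<t$ be grid points and $h=t-t'$; note that $h\ge k^{-2}$ once $k\ge2$. Put $P=P_t-P_{t'}$ and $\zeta_j=I_j(t)-I_j(t')-P(X_j)$. The variable $\zeta_j+P(X_j)$ is an indicator with mean $ph$, and $P(X_j)$ is its projection. Therefore
\[
 \E[\zeta_j^2]\le ph,\qquad \zeta_j^2\le2\zeta_j+2P(X_j)+2P^2(X_j).
\]
By \eqref{eq:holder}, $\|P+P^2\|\le Cph^{3/4}$. The second bound of Lemma~\ref{lem:moments}, followed by the first, now gives
\begin{align*}
 \E[|V_n(t)-V_n(t')|^4]
 &\le\frac C{k^2}\Big\{\E\Big[\Big(\sum_j\zeta_j\Big)^2\Big]+n^2\|P+P^2\|^2\Big\}\\
 &\le C(h/k+h^{3/2})\le Ch^{3/2}.
\end{align*}
By linearity on the cells and the triangle inequality, $\E[|W_n(t)-W_n(t')|^4]\le C|t-t'|^{3/2}$ for all $t,t'\in[0,K]$. Since $W_n(0)=0$, Kolmogorov's criterion \cite[Theorem~12.3]{Bill} shows that $\{W_n\}$ is tight in $C([0,K])$.

By \eqref{eq:identity}, $V_n+\sqrt k\Lambda_n$ is non-decreasing. By \eqref{eq:holder}, the oscillation of $\sqrt k\Lambda_n$ on any cell is at most $\Delta_n=Ck^{-1/4}\sum_{m<Q}|\bar H_{n,m}|=o_P(1)$. Thus $V_n(t_i)-\Delta_n\le V_n\le V_n(t_{i+1})+\Delta_n$ on $[t_i,t_{i+1}]$, and by tightness
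\[
 \sup_t|V_n(t)-W_n(t)|\le\max_i|W_n(t_{i+1})-W_n(t_i)|+\Delta_n=o_P(1).
\]
Together with the finite dimensional limits, this proves that $W_n\Rightarrow W$.

Finally, take $t=T_n(s)$ in \eqref{eq:identity}. The left side becomes $\tilde T_n(s)$, and $a_m(t)=c_{n,m}(s)$. Since $T_n\to T$ uniformly and $\{W_n\}$ is tight, $V_n(T_n(s))=W_n(T(s))+o_P(1)$ uniformly in $s$. This proves Proposition~\ref{prop:expansion}.\qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof-general}

The term $m=0$ in \eqref{eq:expansion} is $T_n(s)$. Hence, uniformly on $[0,\infty)$,
\begin{equation}\label{eq:en}
 e_n=\sum_{m=1}^{Q-1}c_{n,m}\bar H_{n,m}+\frac{W_n\circ T+o_P(1)}{\sqrt k}.
\end{equation}
In the weakly dependent case take $Q=1$. The sum is empty, and (i) follows. In the LRD case with $q(1-H)>1/2$, we have $k\rho_n^q\le n\rho_n^q\to0$, so only (i) can occur. Take $Q=q$; the sum vanishes by (H), and (i) follows again.

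Suppose now that $q(1-H)<1/2$, so that $Q>q$. By Karamata's theorem, $\sum_{|j|<n}|\rho_j|^q$ is of exact order $n\rho_n^q$, which tends to infinity. Since $\rho_j\to0$, the corresponding sum with an exponent $m>q$ is $o(n\rho_n^q)$. By \eqref{eq:varH}, $\bar H_{n,m}=o_P(\rho_n^{q/2})$ for $m>q$. Using (H), Lemma~\ref{lem:breiman} and \eqref{eq:Lq}, we obtain
\[
 e_n=\frac{J(q)}{J(0)}\,T\,\bar H_{n,q}+\frac{W_n\circ T}{\sqrt k}
 +o_P\big(\rho_n^{q/2}+k^{-1/2}\big).
\]
If $k\rho_n^q\to0$, the second term dominates and gives (i). If $k\rho_n^q\to\infty$, the first term dominates and \eqref{eq:Lq} gives (ii).\qed

\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:proof-random}

Insert Lemma~\ref{lem:so} into \eqref{eq:expansion}. Since $\sqrt k\,\eta^*(u_n)\to0$, uniformly in $s\ge-1/2$,
\begin{equation}\label{eq:An}
 \tilde T_n(s)=A_nT(s)+\frac{W_n(T(s))+o_P(1)}{\sqrt k},\qquad
 A_n=\frac{\bar F_Z(u_n)}p\sum_{m<Q}J(m)\bar H_{n,m}.
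\end{equation}
Here $A_n\to1$ in probability. So for each $\delta\in(0,1/2)$, we have $\tilde T_n(\delta)<1<\tilde T_n(-\delta)$ with probability tending to one. It follows that $\xi_n=Y_{n-k:n}/u_n-1$ tends to $0$ in probability, and we may work on the event $\{\xi_n\ge-1/2\}$.

Given $\mathcal X$, the $Y_j$ are independent and have no atoms in $(0,\infty)$. There are thus no positive ties, and $\tilde T_n(\xi_n)=1$ almost surely. For $s\ge0$ define $s'$ by $1+s'=(1+s)(1+\xi_n)$, so that $T(s')=T(s)T(\xi_n)$. When \eqref{eq:An} is used at $s'$ and at $\xi_n$, the terms containing $A_n$ cancel:
\begin{align*}
 \sqrt k\,\hat e_n^*(s)&=\sqrt k\,\{\tilde T_n(s')-T(s)\tilde T_n(\xi_n)\}\\
 &=W_n(T(s)T(\xi_n))-T(s)W_n(T(\xi_n))+o_P(1).
\end{align*}
Since $T(\xi_n)\to1$ in probability and $\{W_n\}$ is tight, this equals $W_n(T(s))-T(s)W_n(1)+o_P(1)$ uniformly in $s\ge0$. The limit is $B\circ T$, with $B(t)=W(t)-tW(1)$.\qed

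\subsection{Regular variation}\label{sec:rv}

Let $\psi$ be positive, bounded and non-increasing on $(0,\infty)$, and regularly varying with index $-a\le0$. For every $\delta>0$ there is a constant $C$ such that
\begin{equation}\label{eq:potter}
 \frac{\psi(y/v)}{\psi(y)}\le Cv^a(v\vee v^{-1})^\delta,\qquad y\ge1,\ v>0 .
\end{equation}
For $v\le y$ this is Potter's bound \cite[Theorem~1.5.6]{BGT}. For $v>y$ the ratio is at most $C/\psi(y)\le Cy^{a+\delta}\le Cv^{a+\delta}$. Put $\phi_y(v)=\pr(vZ>y)/\bar F_Z(y)$ for $v\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:breiman}]
The ratio $\pr(Y>y\mid X)/\bar F_Z(y)=\phi_y(\sigma(X))$ tends to $\sigma^\alpha(X)$. By \eqref{eq:potter} it is at most $C(1\vee\sigma(X))^{\alpha+\epsilon/2}$, and by H\"older's inequality this bound stays integrable when multiplied by $|f(X)|$. Also $1\ge\pr(Y>y\mid X)\to0$. Dominated convergence gives both limits.

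The case $f=1$ shows that $T_n\to T$ pointwise. The convergence is uniform on $[-1/2,\infty)$, because the $T_n$ are nonnegative and non-increasing, while $T$ is continuous and vanishes at infinity. Finally,
\[
 c_{n,m}(s)=T_n(s)\,\E[H_m(X)\mid Y>u_n(1+s)],
\]
and $\E[H_m(X)\mid Y>y]\to J(m)/J(0)$ as $y\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:so}]
We prove a variant of the bound in \cite[Lemma~4.1]{KS}. By (SO), for $y\ge1$ and $v>0$,
\[
 \log\phi_y(v)-\log v^\alpha=\int_y^{y/v}\frac{\eta(w)}{w}\,\dd w .
\]
Since $|\mathrm e^a-\mathrm e^b|\le|a-b|(\mathrm e^a\vee\mathrm e^b)$,
\begin{align*}
 |\phi_y(v)-v^\alpha|
 &\le C|\log v|\;\eta^*\Big(\frac y{1\vee v}\Big)\,(\phi_y(v)\vee v^\alpha)\\
 &\le C\eta^*(y)(1\vee v)^{\alpha(1+\beta)+\epsilon/2}.
\end{align*}
For $v\le1$, the last step uses \eqref{eq:potter} for $\bar F_Z$ with $\delta=\alpha/2$. For $v>1$, it uses \eqref{eq:potter} for $\bar F_Z$ and $\eta^*$ with $\delta=\epsilon/6$. The resulting bound is trivial for $v=0$. Take $y=u_n$ and $v=\sigma(X)/(1+s)\le2\sigma(X)$, multiply $\phi_y(v)-v^\alpha$ by $H_m(X)\bar F_Z(u_n)/p$, and take expectations. The error is $O(\eta^*(u_n))$ by \eqref{eq:moment-so} and H\"older's inequality, since $\bar F_Z(u_n)/p$ is bounded.
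\end{proof}

\end{document}
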